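# Instrumental Regression as a Gaussian Inverse Problem with a Known Operator

Claude

*Autonomous unpublished manuscript*

We consider the nonparametric instrumental regression $Y=x(Z)+\varepsilon$, $\mathbf E(\varepsilon|W)=0$, when the law of the data is unknown. Florens and Simoni treat it as a linear inverse problem with a known operator and Gaussian noise. We study when this idealization is legitimate for all decision problems with bounded loss. We assume density and fourth moment bounds, a link condition with singular values decaying at least like $j^{-a}$ for some $a>1/2$, and an approximation condition on the range of the operator.

If $x$ is smooth enough, one randomized transformation of the sample returns an operator $\hat K$ and an observation of $\hat Kx$ in independent Gaussian noise. The total variation error vanishes, and the efficient information is retained up to a factor $1+o(1)$. Minimax risks then agree with those of the Gaussian model, up to $o(1)$ and such a factor in the noise level. For wavelet-type bases, our smoothness requirement is necessary up to a logarithm. In particular, for Sobolev balls of order $s$, with $p$ regressors, $q\ge p$ instruments and an operator that smooths by $\alpha>p/2$ derivatives, the reduction is possible if and only if $s>q/2$.

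## 1. Introduction

Much of the statistical theory of inverse problems concerns the model

$$\hat Y=Kx+\sqrt\delta\,\xi,\qquad x\in\mathcal X, \tag{1.1}$$

where $K$ is a known bounded operator between separable Hilbert spaces and $\xi$ is Gaussian white noise. A Gaussian error with covariance $\delta\Sigma$ is covered by replacing $K$ with $\Sigma^{-1/2}K$. In this model Gaussian priors give explicit posteriors, whose frequentist behavior is known in detail, see [14] and [19].

A leading econometric motivation for (1.1) is instrumental regression, in which we observe $n$ independent copies of $(Y,Z,W)$ with

$$Y=x(Z)+\varepsilon,\qquad \mathbf E(\varepsilon|W)=0. \tag{1.2}$$

Florens and Simoni [14, Example 3] put (1.2) in the form (1.1) through two simplifications. They take the law of $(Z,W)$, and hence the operator, as known, and they replace the sampling error by its Gaussian weak limit. In practice the operator is estimated from the same data, and endogeneity correlates its error with the noise. Moreover, weak convergence does not control procedures that become more unstable as $n$ grows, as regularized inverses do.

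Chen and Reiss [9] showed that (1.2) is at least as hard as an indirect Gaussian regression with known operator. Results in the opposite direction have been obtained one task at a time: rates in $L^2$ [9], [11], [15], rates and confidence bands in the supremum norm [7], [8], testing [3], and contraction of quasi-posteriors [18]. Rates for Gaussian models with a noisy operator are given in [12] and [16].

Comparisons that cover all decision problems are available for regression [4], [24], density estimation [22], functional linear regression [20] and additive regression [17]. Those models have no endogenous regressor. For weakly identified moment models, a Gaussian limit experiment along local sequences is derived in [1]. We know of no uniform reduction of (1.2), with unknown operator, to (1.1).

This paper has two aims. The first is to construct such a reduction under the assumptions of Section 1.2, which allow both mild and severe ill-posedness. For sufficiently smooth $x$, it gives a converse to the comparison of Chen and Reiss, at the efficient noise level up to a factor $1+o(1)$.

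The second aim is to find how much smoothness is needed. For the Sobolev classes of Section 2.2, the answer is half the dimension of the *instrument*. Within the range considered there, neither the dimension of the regressor nor the degree of ill-posedness enters. At or below the threshold, no constant increase of the noise level makes the reduction possible.

The main difficulty is that an estimated operator cannot simply be plugged in. In dimension $J$, a standardized estimation error has length about $\sqrt J$, so even a small relative error in the operator matters in total variation. We remove its effect on the mean by iterating on fresh subsamples, as in iterative sketching [23]. The covariance of the result still depends on the unknown operator. We therefore use the data to manufacture a Gaussian vector with the *complementary* covariance. This covariance is never estimated: it is enough to multiply by the unknown operator, with noise, along a few random directions.

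The next two subsections give the model and the assumptions. Section 2 contains the reduction, its consequences and the converse. Section 3 gives a version that does not use the degree of ill-posedness. Proofs are in Section 4.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for Hilbert space and operator norms, $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm, and $s_{\min}$ for the smallest singular value. The order of symmetric matrices is $\preceq$. The total variation distance $\mathrm{TV}$ takes values in $[0,1]$. We write $u\lesssim v$ if $u\le Cv$ for a constant $C$, and $u\asymp v$ if also $v\lesssim u$.

### 1.1. Sampling distribution

Let $\mu$ and $\nu$ be known probability measures on the spaces of $Z$ and $W$. We fix orthonormal bases $(\psi_j)$ of $\mathcal X=L^2(\mu)$ and $(g_j)$ of $L^2(\nu)$ such that

$$\sup_z\sum_{j\le J}\psi_j(z)^2\lesssim J,\qquad \sup_w\sum_{j\le J}g_j(w)^2\lesssim J .$$

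Trigonometric and wavelet bases have this property. Let $\mathcal X_J$ and $\mathcal G_J$ be the spans of the first $J$ elements, let $\Pi_J$ be the projection on $\mathcal X_J$, and put $h_j=\langle h,\psi_j\rangle$.

A *design* is a pair $d=(f,\sigma)$. Here $f$ is the density of $(Z,W)$ with respect to $\mu\otimes\nu$, and $\sigma^2(W)$ is a bound on the conditional variance of $\varepsilon$. Both are unknown. With $P_W$ the law of $W$ and $f_W$ its density, put

$$Th=\mathbf E(h(Z)|W=\cdot),\qquad K_dh=\sigma^{-1}Th\in L^2(P_W).$$

When $\sigma^2$ is the conditional variance, $\|K_dh\|^2$ is Chamberlain's efficient information [5] in the direction $h$. For constant $\sigma$, the Gaussian model of [14, Example 3] has operator $T^*T$ and noise covariance $\sigma^2T^*T/n$. It is thus equivalent to (1.1) with $K=K_d$ and $\delta=1/n$.

### 1.2. Main assumptions and an example

We fix $\kappa\ge4$, $\gamma\ge1$ and a sequence $1=t_1\ge t_2\ge\dots>0$ such that, for some $a>1/2$,

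$$t_k\lesssim (j/k)^a\,t_j\qquad\text{for all }k\ge j. \tag{1.3}$$

A design is *admissible* if it satisfies the following three conditions.

**Assumption A.1.** $f\le\kappa$, $f_W\ge1/\kappa$ and $1/\kappa\le\sigma^2\le\kappa$.

**Assumption A.2.** For all $h\in\mathcal X$, $\ \kappa^{-1}\sum_jt_j^2h_j^2\le\|K_dh\|^2\le\kappa\sum_jt_j^2h_j^2$.

**Assumption A.3.** For all $h\in\mathcal X$ and $j\ge1$, the $L^2(\nu)$-distance from $\sigma^{-2}Th$ to $\mathcal G_{\lceil\kappa j^\gamma\rceil}$ is at most $\kappa t_j\|h\|$.

Assumption A.2 is a link condition as in [9] and [14]. It does not require $K_d$ to be diagonal. Condition (1.3) is a regular form of the Hilbert–Schmidt property of $T$, which [14] needs for its noise covariance to be trace class. Assumption A.3 says that about $j^\gamma$ functions of $W$ are needed to instrument $j$ functions of $Z$.

**Assumption B.** $x\in\Theta$, where $\Theta\subset\{x:\|x-\Pi_jx\|\le r_j\text{ for all }j\ge0\}$ and $(r_j)$ is positive and nonincreasing.

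**Assumption C.** $\mathbf E(\varepsilon|W)=0$, $\ \frac12\sigma^2(W)\le\mathbf E(\varepsilon^2|W)\le\sigma^2(W)$ and $\mathbf E(\varepsilon^4|W)\le\kappa\sigma^4(W)$.

No other restriction is placed on the dependence between $\varepsilon$ and $Z$.

**Example 1.** Let $W$ be uniform on the circle and $Z=W+V$, where $V$ is independent of $W$ and has a bounded density. Take $\sigma$ constant and use trigonometric bases. If the Fourier coefficients of the density have modulus of order $|k|^{-a}$ with $a>1/2$, the design is admissible for large $\kappa$, with $t_j=j^{-a}$ and $\gamma=1$. A wrapped normal $V$ gives a severely ill-posed admissible design, with $t_j=\exp(-c\lfloor j/2\rfloor^2)$.

For an admissible $d$, let $\mathcal P(d)$ be the set of pairs $(x,P)$ such that $P$ is a law of $(Y,Z,W)$ with design $d$ and Assumptions B and C hold. For a bounded operator $K$ on $\mathcal X$, let $\mathcal P(K)$ be the union of the $\mathcal P(d)$ over all admissible $d$ with

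$$\|K_dh\|\ge\|Kh\|\qquad\text{for all }h\in\mathcal X .$$

Thus $\mathcal P(K)$ specifies a lower bound on the strength of the instruments, and leaves the operator unknown. If $K$ is diagonal with entries $\kappa^{-1/2}t_j$, it includes every admissible design.

## 2. Main results

Let $Q_{K,\delta,x}$ be the law of (1.1). We measure the cost of passing from the sample to the Gaussian model by Le Cam's deficiency

$$\mathfrak d_n(K,\delta)=\inf_M\ \sup_{(x,P)\in\mathcal P(K)}\mathrm{TV}\big(MP^{\otimes n},\,Q_{K,\delta,x}\big),$$

where $M$ ranges over Markov kernels. Our smoothness condition is

$$j^\gamma r_j^2\,(\log j)^{\gamma+9}\longrightarrow0 . \tag{2.1}$$

**Theorem 2.1.** *Let (2.1) hold. There are $\eta_n\to0$, integers $J=J_n$ and a randomized statistic $(\hat K,\hat Y)$, with $\hat K=\hat K\Pi_J:\mathcal X\to\mathbb R^J$ and $\hat Y\in\mathbb R^J$, such that the following holds for every admissible $d$ and every $(x,P)\in\mathcal P(d)$.*

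*(i) The law of $(\hat K,\hat Y)$ is within $\eta_n$ in total variation of the law of $(\hat K,\ \hat Kx+n^{-1/2}\xi)$, where $\xi\sim\mathcal N(0,I_J)$ is independent of $\hat K$.*

*(ii) With probability at least $1-\eta_n$,*
$$\|K_dh\|^2\le(1+\eta_n)|\hat Kh|^2\ \text{ for all }h\in\mathcal X_J,\qquad \sqrt n\,\|K_d(x-\Pi_Jx)\|\le\eta_n .$$

*Consequently:*

*(iii) For every bounded $K$ with $\mathcal P(K)$ nonempty, $\ \mathfrak d_n\big(K,(1+\eta_n)/n\big)\le3\eta_n$.*

Part (i) says that, after the transformation, the estimated operator may be treated as the true one and the noise as Gaussian and exogenous. Part (ii) says that almost no information has been given up.

**Remark 2.1.** Any procedure designed for (1.1) can be applied to the output of the kernel in (iii). The probability of every event then differs by at most $3\eta_n$ from its value in the Gaussian model. Statements in probability about posterior contraction, coverage of credible sets or data-driven tuning therefore carry over to (1.2), for $x\in\Theta$. This applies in particular to the Gaussian priors of [14] and [19]. The transformation does not use $(r_j)$, so it preserves adaptation over classes that satisfy (2.1).

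**Remark 2.2.** We do not claim Le Cam equivalence at exactly the noise level $1/n$. The factor $1+\eta_n$ is part of the statement, and our $\eta_n$ decreases slowly.

### 2.1. Minimax risks and necessity of smoothness

Consider any decision problem about $x$ with loss in $[0,1]$. The action space and the loss may depend on $n$. Let $R_n(\mathcal P)$ be its minimax risk over a class $\mathcal P$ in model (1.2), and let $R^G(K,\delta)$ be its minimax risk over $\Theta$ in model (1.1). Randomized rules are allowed.

**Theorem 2.2.** *Let (2.1) hold. There is $\eta_n\to0$ such that, for every such decision problem and every admissible $d$,*

$$R^G\Big(K_d,\frac{1-\eta_n}n\Big)-\eta_n\ \le\ R_n(\mathcal P(d))\ \le\ R_n(\mathcal P(K_d))\ \le\ R^G\Big(K_d,\frac{1+\eta_n}n\Big)+\eta_n .$$

In the second term the design is known, while in the third it is not. The first inequality is a localized form of the argument of [9]. The last one is its converse.

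The theorem preserves constants as well as rates. Fix any measurable seminorm, for instance the $L^2$ norm, the supremum norm or the modulus of a linear functional. Let $\varrho_n(u)$ be the infimum of the radii $\varrho$ for which some estimator has error larger than $\varrho$ with probability at most $u$, uniformly over $\mathcal P(K_d)$. Define $\varrho_n^G(u)$ in the same way in (1.1), with $K=K_d$ and $\delta=1/n$.

**Corollary 1.** *Let (2.1) hold, and suppose $\lambda\Theta\subset\Theta$ for $0\le\lambda\le1$. There is $\eta_n\to0$ such that, for every admissible $d$, every seminorm and $\eta_n<u<1-\eta_n$,*

$$(1-\eta_n)\,\varrho^G_n(u+\eta_n)\le\varrho_n(u)\le(1+\eta_n)\,\varrho^G_n(u-\eta_n).$$

We now show that (2.1) can be weakened at most by its logarithmic factor. Put $I_l=\{2^l+1,\dots,2^{l+1}\}$ for $l\ge0$. A basis is *localized* if its first element is $1$ and there is $C$ such that, for every $l$, the elements indexed by $I_l$ are bounded by $C2^{l/2}$ and the support of each meets at most $C$ of the others. Periodized compactly supported wavelets, ordered by level, are localized in every dimension.

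**Theorem 2.3.** *Let both bases be localized, let $\Theta$ contain the ellipsoid $\{\sum_jx_j^2/r_j^2\le1\}$, and let $\kappa$ be large enough. There is a diagonal operator $K$, with entries of order $t_j$, such that for every fixed $\lambda\ge1$:*

*(i) if $\limsup_j j^\gamma r_j^2>0$, then $\limsup_n\mathfrak d_n(K,\lambda/n)>0$;*

*(ii) if $\limsup_j j^\gamma r_j^2=\infty$, then $\limsup_n\mathfrak d_n(K,\lambda/n)\ge1/2$.*

*Both statements remain true if one keeps only designs with $\sigma=1$ and $K_d^*K_d=K^*K$.*

In case (ii), the proof gives a sequence of pairs of functions that can be distinguished consistently in (1.1), while no test based on the sample asymptotically beats guessing. The reduced-form errors in this construction are Gaussian. The obstruction comes from the unknown operator, and is a nonparametric form of the problem of many weak instruments [6], [21].

### 2.2. Operators with geometric spectra

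Let $Z$ and $W$ take values in tori of dimensions $p$ and $q\ge p$, with $\mu,\nu$ uniform. Let $\Theta$ be a ball of the Sobolev space $H^s$, $s>0$, centered at zero. Fix $\alpha>p/2$, and restrict attention to the designs that satisfy Assumption A.1 and

$$\|K_dh\|\asymp\|h\|_{H^{-\alpha}},\qquad\|\sigma^{-2}Th\|_{H^\alpha}\lesssim\|h\|, \tag{2.2}$$

with fixed, sufficiently large constants.

**Corollary 2.** *In this setting, the following are equivalent.*

*(a) $s>q/2$.*

*(b) There is a sequence with $n\delta_n\to1$ such that $\mathfrak d_n(K,\delta_n)\to0$ whenever $\mathcal P(K)$ is nonempty.*

*(c) Whenever $\mathcal P(K)$ is nonempty, $\mathfrak d_n(K,\lambda/n)\to0$ for some fixed $\lambda\ge1$.*

**Remark 2.3.** When $q=p$, condition (a) says that $H^s$ is the reproducing kernel Hilbert space of a Gaussian measure on $L^2$. In [14], the true function is placed in such a space in order to analyze the prior. On the Sobolev scale, the same requirement is exactly what justifies the sampling model.

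## 3. An adaptive selection of the dimension

Put

$$\ell_j=\lceil\log(j+2)\rceil,\qquad N_j=\lceil(j\ell_j)^\gamma\rceil,\qquad\Lambda_j=N_j\ell_j^9 .$$

The proof of Theorem 2.1 works for any $J$ that is *balanced*, meaning that for a fixed constant $C_0$

$$nt_J^2\ge\Lambda_J/C_0,\qquad nt_{J+1}^2\le C_0\Lambda_J . \tag{3.1}$$

One such choice is the largest $J$ with $nt_J^2\ge\Lambda_J$. The sequence $(t_j)$ enters the construction only here. It can be replaced by empirical singular values, a device used in [8] to bound the sieve dimension.

Let $\Gamma_j$ be the $N_j\times j$ matrix with entries $\mathbf E[g_k(W)\psi_i(Z)]$. Put $k_n=\lceil\log\log n\rceil$, and let $\hat\Gamma_j$ be the empirical version of $\Gamma_j$ on the first $\lfloor n/k_n\rfloor$ observations. Define

$$\hat J=\min\{j\ge k_n:\ n\,s_{\min}(\hat\Gamma_{j+1})^2<\Lambda_{j+1}\}.$$

**Theorem 3.1.** *Let (2.1) hold, and suppose $t_j\gtrsim\exp(-j^b)$ for some $b>0$. Then Theorem 2.1 holds with $J=\hat J$, for a statistic $(\hat K,\hat Y)$ whose construction uses only the data, the two bases and $\gamma$.*

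## 4. Proofs

Throughout, $n$ is large. Constants and $o(1)$ terms depend only on $\kappa$, $\gamma$, $C_0$, the bases and the sequences $(t_j)$, $(r_j)$. We use three standard facts.

* **Matrix Bernstein inequality** [25, Theorem 1.6]. Let $\bar X$ be the mean of $m$ independent copies of a $d_1\times d_2$ matrix $X$, with $\|X\|\le L$ and $\|\mathbf EXX^\top\|,\|\mathbf EX^\top X\|\le v$. With probability at least $1-(d_1+d_2)e^{-u}$,
$$\|\bar X-\mathbf EX\|\lesssim\sqrt{vu/m}+Lu/m .$$
* **Gaussian comparison.** If $\Sigma_2\succeq I/2$, then
$$\mathrm{TV}(\mathcal N(v_1,\Sigma_1),\mathcal N(v_2,\Sigma_2))\lesssim|v_1-v_2|+\|\Sigma_1-\Sigma_2\|_{HS}.$$
* **Sequential replacement.** Suppose each step of a randomized procedure is replaced by an ideal step. The distance between the two outputs is at most the sum of the one-step total variation distances, averaged over the inputs of the *ideal* procedure. This follows by coupling the procedures until they first differ.

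We also need the following lemma, proved in Section 4.7.

**Lemma 1.** *For $m\ge1$ and $0<\tau\le1$ there is a randomized function of $m$ vectors with the following property. If these are independent copies of $V$ with $\mathrm{Cov}(V)\preceq I$, the law of the output is within*

$$C\tau^{-3/2}\sqrt{(1+\mathbf E|V-\mathbf EV|^4)/m}$$

*of $\mathcal N(\mathbf EV,(1+\tau)I/m)$ in total variation. The constant $C$ is absolute.*

By adding noise, the variance can be raised to any larger known value.

### 4.1. Proof of Theorem 2.1

Let $J$ be balanced. The second inequality in (3.1) forces $J\to\infty$. Write

$$K=K_d,\quad t=t_J,\quad\ell=\ell_J,\quad N=N_J,\quad\Gamma=\Gamma_J,\quad m=\lfloor n/\ell^3\rfloor .$$

A *batch* is a set of $m$ observations not used before. Let $\psi=(\psi_j(Z))_{j\le J}$ and $g=(g_k(W))_{k\le N}$, and identify $\mathcal X_J$ with $\mathbb R^J$. From (3.1), (1.3), A.2 and (2.1),

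$$\frac N{mt^2}\lesssim\ell^{-6},\qquad\frac{JN}m\lesssim J^{1-2a},\qquad n\|K(x-\Pi_Jx)\|^2\lesssim\Lambda_Jr_J^2\to0 . \tag{4.1}$$

Summing over dyadic blocks and using (2.1) also gives

$$\|x-\Pi_jx\|_\infty\lesssim\sum_{i\ge0}\sqrt{2^ij}\;r_{2^ij}\to0\qquad(j\to\infty). \tag{4.2}$$

Since $f\le\kappa$, we have $\mathbf E[u(Z)v(W)]\le\kappa\int u\,d\mu\int v\,d\nu$ for $u,v\ge0$. We use this in all moment bounds.

**Step 1: information in the sieve.** Put $S=\mathbf E[\sigma^2(W)gg^\top]$. By A.1, its eigenvalues are bounded above and away from zero. In $L^2(\sigma^2P_W)$, the function $\sigma^{-2}Th$ has norm $\|Kh\|$, and its projection on $\mathcal G_N$ has norm $|S^{-1/2}\mathbf E[g\,h(Z)]|$. Hence

$$|\mathbf E[g\,h(Z)]|\lesssim\|Kh\|,\qquad h\in\mathcal X. \tag{4.3}$$

For $h\in\mathcal X_J$, apply A.3 with $j=\lfloor J\ell/\kappa\rfloor$. By (1.3), the squared distance from $\sigma^{-2}Th$ to $\mathcal G_N$ is at most $C\ell^{-2a}t^2|h|^2$. By A.2, $t|h|\lesssim\|Kh\|$. Therefore

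$$|S^{-1/2}\Gamma h|^2\ge(1-C/\ell)\|Kh\|^2\quad(h\in\mathcal X_J),\qquad s_{\min}(\Gamma)\asymp t, \tag{4.4}$$

where the upper bound on $s_{\min}$ follows from (4.3) with $h=\psi_J$.

**Step 2: pilot estimates.** Let $\hat\Gamma$ and $\hat y$ be the means of $g\psi^\top$ and $gY$ over a first batch. Bernstein's inequality, with $L\lesssim\sqrt{JN}$, $v\lesssim N$ and $u\asymp\ell$, gives with probability $1-o(1)$

$$\|\hat\Gamma-\Gamma\|\lesssim\sqrt{N\ell/m}\lesssim t\,\ell^{-5/2}. \tag{4.5}$$

Let $\tilde x\in\mathcal X_J$ minimize $|\hat y-\hat\Gamma\tilde x|$. The vector $\hat y-\hat\Gamma\Pi_Jx$ has mean of length $o(n^{-1/2})$, by (4.1) and (4.3). The trace of its covariance is $O(N/m)=o(t^2)$. Its length is thus at most $t$ with probability $1-o(1)$. Its projection on the range of $\hat\Gamma$ is $\hat\Gamma(\tilde x-\Pi_Jx)$, so (4.4) and (4.5) yield

$$\|K(\tilde x-\Pi_Jx)\|\lesssim t. \tag{4.6}$$

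Put $J_0=\lceil\sqrt J\rceil$ and $\hat x=\Pi_{J_0}\tilde x$. By A.2 and (1.3), $\|\hat x-\Pi_{J_0}x\|\lesssim t/t_{J_0}\lesssim J^{-a/2}$. Since $a>1/2$ and $r_j^2\lesssim1/j$, we obtain with (4.2)

$$\|\hat x-x\|\lesssim J^{-1/4},\qquad\|\hat x-x\|_\infty\lesssim J^{1/4-a/2}+o(1)=o(1). \tag{4.7}$$

On a second batch, compute

$$\hat S=\ell^{-1}I+\frac1m\sum_i\min\{(Y_i-\hat x(Z_i))^2,\ell^2\}\,g(W_i)g(W_i)^\top .$$

Let $S_h=\mathbf E[(\varepsilon+h(Z))^2gg^\top]$. Assumption C gives $S/2\preceq S_0\preceq S$, and the Cauchy–Schwarz inequality gives $\|S_h-S_0\|\lesssim\|h\|+\|h\|^2$.

By (4.7), the residual has bounded conditional fourth moment given $W$. The truncation therefore changes the expectation of $\hat S$ by $O(\ell^{-2})$ in operator norm. Bernstein's inequality, with $L,v\lesssim N\ell^2$, bounds the random error by $O(J^{-a})$. Thus $\|\hat S-\ell^{-1}I-S_0\|\lesssim\ell^{-2}$ with probability $1-o(1)$, and then

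$$S/2\preceq\hat S\preceq(1+C/\ell)S,\qquad S_h\preceq\hat S\ \text{ whenever }\|h\|\le\ell^{-2}. \tag{4.8}$$

We now condition on the two pilot batches and assume (4.5)–(4.8). If $\hat\Gamma$ is not injective, which (4.5) excludes, the statistic is defined arbitrarily. Put

$$D=(\hat\Gamma^\top\hat S^{-1}\hat\Gamma)^{1/2},\qquad A=D^{-1}\hat\Gamma^\top\hat S^{-1},\qquad B=A\Gamma D^{-1}-I .$$

The matrices $A$ and $D$ are known, while $B$ is not. We have $A\hat SA^\top=I$ and $A\hat\Gamma=D$, so $B=A(\Gamma-\hat\Gamma)D^{-1}$. From (4.4), (4.5) and (4.8),

$$|Dh|\ge(1-C/\ell)\|Kh\|\quad(h\in\mathcal X_J), \tag{4.9}$$

$$\|A\|\lesssim1,\qquad\|D^{-1}\|\lesssim t^{-1},\qquad\|B\|+\|D^{-1}BD\|\lesssim\ell^{-5/2}. \tag{4.10}$$

Moreover $|Ag|^2\lesssim N$ and $\int|Ag|^2d\nu\lesssim J$, so

$$\int|Ag|^4d\nu\lesssim JN. \tag{4.11}$$

**Step 3: complementary noise.** We claim that $\ell$ batches suffice to produce a vector $\zeta$ whose law is within $O(J^{-c})$, for some $c>0$, of

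$$\mathcal N\big(0,\ 4\ell^{-1}I-4\ell^3BB^\top\big). \tag{4.12}$$

We use a polynomial approximation of a matrix square root, as in the numerical sampling of Gaussian vectors [10]. Here the matrix products are noisy, and the polynomial must compensate for that noise as well. Let

$$F=2\ell^2\begin{pmatrix}0&B\\B^\top&0\end{pmatrix},\qquad\|F\|\lesssim\ell^{-1/2}.$$

*Noisy multiplication by $F$.* For $v=(v_1,v_2)\in\mathbb R^{2J}$, the observable vector

$$V=2\ell^2\big(Ag\,\langle\psi,D^{-1}v_2\rangle-v_2,\ \ D^{-1}\psi\,\langle Ag,v_1\rangle-v_1\big)$$

has mean $Fv$ and covariance at most $C\ell^4t^{-2}|v|^2I$. If $|v|^2\le20J$, the covariance of $V'=\sqrt{8\ell/m}\,V$ is at most $C\ell^5J(mt^2)^{-1}I\preceq I$, by (4.1). Apply Lemma 1 to $V'$ on a batch, with $\tau=1$, and rescale. The result approximates a draw from

$$\mathcal N\big(Fv,(4\ell)^{-1}I\big). \tag{4.13}$$

To bound the error, suppose that $v$ is centered Gaussian with covariance at most $5I$, independent of the batch. Then $|v|^2>20J$ has probability at most $e^{-J/8}$. The Gaussian fourth moment formula and (4.11) give

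$$\mathbf E_v\!\int\langle\psi,D^{-1}v_2\rangle^4d\mu\lesssim J^2t^{-4},\qquad\mathbf E_v\!\int\langle Ag,v_1\rangle^4d\nu\lesssim JN .$$

The centered fourth moment of $V'$, averaged over $v$, is therefore at most $CJN(\ell^5J/(mt^2))^2\lesssim JN$. By (4.1), the average error in (4.13) is $O(J^{1/2-a})$.

*The polynomial.* Define

$$\pi(\lambda)=\frac{\lambda^2}4+\frac1{4\ell}\sum_{k=0}^{\ell-1}\lambda^{2k},\qquad\sqrt{1-\pi(\lambda)}=\sum_{k\ge0}b_k\lambda^k .$$

The coefficients of $\pi$ are nonnegative and sum to $1/2$. The binomial series then gives $\sum_k|b_k|\le2-\sqrt{1/2}<2$.

Draw $\xi\sim\mathcal N(0,I_{2J})$ and put $z_\ell=b_\ell\xi$. For $k=\ell-1,\dots,0$, let $z_k$ be $b_k\xi$ plus the noisy product of $F$ with $z_{k+1}$. In the ideal procedure, where (4.13) is exact,

$$z_k=\sum_{i=k}^\ell b_iF^{i-k}\xi+\frac1{\sqrt{4\ell}}\sum_{i=k}^{\ell-1}F^{i-k}\xi_i ,$$

with independent standard normal $\xi_i$. Each $z_k$ is centered Gaussian with covariance at most $5I$, so the preceding error bound applies at every step. Since $F$ is symmetric,

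$$\mathrm{Cov}(z_0)=\Big(\sum_{i\le\ell}b_iF^i\Big)^2+\frac1{4\ell}\sum_{i<\ell}F^{2i}=I-\frac{F^2}4+O(\|F\|^{\ell+1})$$

in operator norm. The remainder has Hilbert–Schmidt norm $O(J^{-1})$, because $\|F\|\le e^{-2}$ and $\ell\ge\log J$. The upper left block of $I-F^2/4$ is $I-\ell^4BB^\top$. We take for $\zeta$ the first $J$ coordinates of $2\ell^{-1/2}z_0$, which proves the claim.

We make $\ell$ independent copies $\zeta_1,\dots,\zeta_\ell$. At a total cost $O(\ell J^{-c})=o(1)$, we may assume that they have exactly the law (4.12).

**Step 4: iteration.** Put

$$\theta=\sqrt n\,D\Pi_Jx,\qquad\theta_*=\theta+\sqrt n\,(I+B)^{-1}A\,\mathbf E[g\,(x-\Pi_Jx)(Z)].$$

By (4.1) and (4.3), $|\theta_*-\theta|=o(1)$. For $y\in\mathbb R^J$, let $x_y=n^{-1/2}D^{-1}y\in\mathcal X_J$ and $V_y=Ag\,(Y-x_y(Z))$. Then

$$\sqrt n\,\mathbf EV_y=(I+B)(\theta_*-y),\qquad\mathbf E|V_y|^4\lesssim JN\big(1+\|x-x_y\|_{L^4(\mu)}^4\big). \tag{4.14}$$

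If $\|x-x_y\|\le\ell^{-2}$, then (4.8) gives $\mathrm{Cov}(V_y)\preceq A\hat SA^\top=I$.

Draw $y_0\sim\mathcal N(\sqrt nD\hat x,4\ell^3I)$. For $k=1,\dots,\ell$, set

$$y_k=y_{k-1}+U_k+\zeta_k .$$

Here $U_k$ is $\sqrt n$ times the output of Lemma 1 for $V_{y_{k-1}}$ on fresh observations, with the following choices.

* For $k<\ell$, use one batch and $\tau=1$. The variance is $2n/m\le3\ell^3$, and we raise it to $4\ell^3-4/\ell$.
* For $k=\ell$, use all remaining observations and $\tau=1/\ell$. At most $2\ell^2$ batches have been used, so at least $n(1-2/\ell)$ observations remain. We raise the variance to $1+4/\ell$.

In the ideal procedure, each $U_k$ is exactly Gaussian given the past. By (4.14),

$$y_k-\theta_*=-B(y_{k-1}-\theta_*)+\zeta_k+(\text{independent isotropic Gaussian noise}).$$

If $y_{k-1}$ has covariance $4\ell^3I$, the first two terms have total covariance

$$4\ell^3BB^\top+\big(4\ell^{-1}I-4\ell^3BB^\top\big)=4\ell^{-1}I .$$

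The unknown matrix cancels. Put $e_k=(-B)^k(\sqrt nD\hat x-\theta_*)$. By induction,

$$y_k\sim\mathcal N(\theta_*+e_k,\,4\ell^3I)\quad(k<\ell),\qquad y_\ell\sim\mathcal N(\theta_*+e_\ell,\,(1+8/\ell)I). \tag{4.15}$$

We have $Be_0=\sqrt nA(\Gamma-\hat\Gamma)(\hat x-\Pi_Jx)-B(\theta_*-\theta)$, so $|e_1|\lesssim\sqrt N\ell^2$ by (4.5). Since $N\le e^{C\ell}$, (4.10) gives $|e_\ell|\le\|B\|^{\ell-1}|e_1|\to0$.

It remains to check the hypotheses of Lemma 1 along the ideal procedure. For $k<\ell$,

$$x-x_{y_k}=(x-\Pi_Jx)-n^{-1/2}D^{-1}(\theta_*-\theta+e_k)-n^{-1/2}D^{-1}(y_k-\theta_*-e_k).$$

The first term is uniformly bounded and has norm $O(J^{-1/2})$.

For the second term, $n^{-1/2}|D^{-1}(\theta_*-\theta)|\lesssim(nt^2)^{-1/2}\lesssim J^{-1/2}$. Also $\|D^{-1}BD\|\le1$, so (4.7) gives

$$n^{-1/2}|D^{-1}e_k|\le n^{-1/2}|D^{-1}e_0|\lesssim J^{-1/4}.$$

Its $L^4$ norm is therefore bounded, because $\|h\|_{L^4}^4\lesssim J\|h\|^4$ on $\mathcal X_J$.

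The third term is a centered Gaussian function with pointwise variance at most $C\ell^3J/(nt^2)\lesssim\ell^{-6}$. Its norm is $O(\ell^{-3})$ outside an event of probability $e^{-J/8}$.

Hence $\mathbf E\|x-x_{y_k}\|_{L^4}^4\lesssim1$, and $\|x-x_{y_k}\|\le\ell^{-2}$ outside that event. By (4.14), (4.1) and Lemma 1, each step has average error $O(\ell^{3/2}J^{1/2-a})$. The sum over the $\ell$ steps is $o(1)$.

**Step 5: conclusion.** Define

$$\hat K=(1+8/\ell)^{-1/2}D\Pi_J,\qquad\hat Y=\{n(1+8/\ell)\}^{-1/2}y_\ell .$$

The operator $\hat K$ depends only on the pilot batches. Given these batches, on an event of probability $1-o(1)$, (4.15) shows that $\hat Y$ is within $o(1)$ of $\mathcal N(\hat Kx,I/n)$. This proves (i). Part (ii) follows from (4.9) and (4.1).

For (iii), let $K$ now be the given operator, so that $\|Kh\|\le\|K_dh\|$. On the event in (ii), $\hat K$ is invertible on $\mathcal X_J$. Let $\bar x\in\mathcal X_J$ solve $\hat K\bar x=\hat Y$. Under the ideal law in (i), and given $\hat K$, the vector $K\bar x$ is Gaussian with mean $K\Pi_Jx$. Its covariance is known and at most $(1+\eta_n)I/n$. Adding independent Gaussian noise with the complementary covariance gives the law $Q_{K,(1+\eta_n)/n,\Pi_Jx}$. By (ii), replacing $\Pi_Jx$ by $x$ costs at most $\eta_n$. The ideal law and the exceptional event each cost $\eta_n$ as well. $\square$

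### 4.2. Proof of Theorem 2.2

The second inequality holds because $\mathcal P(d)\subset\mathcal P(K_d)$, and the third follows from Theorem 2.1(iii). For the first, we simulate a sample from the Gaussian model, using knowledge of $d$. We keep the notation of Section 4.1, with $K=K_d$.

An observation of (1.1) with precision $1/\delta=n_1+n_2$ can be split into independent observations with precisions $n_1$ and $n_2$. Take $n_1=n/\ell$, and let $\tilde x$ be the least squares estimator on $\mathcal X_J$ from the first observation. Then

$$\mathbf E\|K(\tilde x-\Pi_Jx)\|^2\le\|K(x-\Pi_Jx)\|^2+J\ell/n=o(t^2).$$

So (4.6) holds with probability $1-o(1)$. As in (4.7), $\hat x=\Pi_{J_0}\tilde x$ then satisfies $\|\hat x-x\|_\infty\le\tau_n$ for a deterministic $\tau_n\to0$.

Given such an $\hat x$, consider the law under which $(Z,W)$ has density $f$ and

$$Y=\hat x(Z)+T(x-\hat x)(W)+\sqrt{1-\tau_n}\,\sigma(W)\,\xi, \tag{4.16}$$

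with $\xi$ an independent standard normal variable. With $h=x-\hat x$, its error is

$$\varepsilon=\sqrt{1-\tau_n}\,\sigma(W)\xi-\{h(Z)-Th(W)\}.$$

This has conditional mean zero, and conditional variance between $(1-\tau_n)\sigma^2$ and $(1-\tau_n)\sigma^2+\tau_n^2$. Its conditional fourth moment is $(3+o(1))\sigma^4$. Thus (4.16) defines an element of $\mathcal P(d)$ with structural function $x$.

Draw $(Z_i,W_i)_{i\le n}$ from $f$. To obtain a sample from (4.16), it suffices to simulate the variables $(Kx)(W_i)+\sqrt{1-\tau_n}\,\xi_i$. For $h\in\mathcal X_J$, A.1 and A.2 give $\|Kh\|_\infty\lesssim\|h\|\lesssim\|Kh\|/t$. Apply Bernstein's inequality in an orthonormal basis of $K\mathcal X_J$, with $L,v\lesssim t^{-2}$. With probability $1-o(1)$,

$$\sum_{i\le n}(Kh)(W_i)^2\le n(1+1/\ell)\|Kh\|^2\qquad\text{for all }h\in\mathcal X_J .$$

Take $n_2=n(1+1/\ell)/(1-\tau_n)$, and let $\bar x$ be the least squares estimator on $\mathcal X_J$ from the second observation. By (4.1), replacing $x$ by $\Pi_Jx$ in that observation and in the variables to be simulated costs $o(1)$ in total variation. After this replacement, $((K\bar x)(W_i))_{i\le n}$ is conditionally Gaussian with the required mean. Its covariance is known and at most $(1-\tau_n)I$. Adding the complementary noise completes the simulation.

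We have produced, up to $o(1)$, a mixture over $\hat x$ of samples from laws in $\mathcal P(d)$, all with structural function $x$. The risk of a rule under this mixture is at most its maximal risk over $\mathcal P(d)$. Since $n_1+n_2=n(1+o(1))$, the first inequality follows. $\square$

### 4.3. Proof of Corollary 1

Let $\lambda\ge1$. Dividing an observation of $x$ at noise level $\lambda^2\delta$ by $\lambda$ gives an observation of $x/\lambda\in\Theta$ at level $\delta$. The Gaussian minimax radius at level $\lambda^2\delta$ is therefore at most $\lambda$ times the radius at level $\delta$. Apply Theorem 2.2 to the indicator that the error exceeds $\varrho$, use this scaling, and enlarge $\eta_n$. $\square$

### 4.4. Proof of Theorem 2.3

**The designs.** For each $l$, choose an orthogonal matrix $O$ indexed by $I_l$ with entries $\pm2^{-l/2}$, that is, a normalized Hadamard matrix. Put $\varphi_i=\sum_{k\in I_l}O_{ik}\,g_{2k}$ for $i\in I_l$. These functions are orthonormal and, by localization, uniformly bounded. Also $\varphi_i\in\mathcal G_{4i}$.

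Fix a large $j$, and choose $l$ with $j^\gamma\le2^l<2j^\gamma$. A greedy selection among the odd indices in $I_l$ gives a set $\mathcal I$ of $N\asymp j^\gamma$ indices for which the $g_k$ have disjoint supports. For $\omega\in\{-1,1\}^{\mathcal I}$, put

$$u_\omega=N^{-1/2}\sum_{k\in\mathcal I}\omega_kg_k .$$

This function has norm one, is bounded by a constant, and is orthogonal to $1$ and to every $\varphi_i$. Define

$$f_\omega(z,w)=1+c\sum_{i\ge2,\ i\ne j}t_i\psi_i(z)\varphi_i(w)+c\,t_j\psi_j(z)u_\omega(w).$$

We have $\sum_{i\in I_l}t_i|\psi_i|\lesssim2^{l(1/2-a)}$, which is summable in $l$. Hence $1/2\le f_\omega\le3/2$ for a small $c>0$ independent of $j$ and $\omega$. The marginal laws are $\mu$ and $\nu$. With $\sigma=1$,

$$\|Th\|^2=h_1^2+c^2\sum_{i\ge2}t_i^2h_i^2=:\|Kh\|^2,$$

and the diagonal operator $K$ depends on neither $j$ nor $\omega$. For every $i$, the operator $T$ maps $\mathcal X_i$ into $\mathcal G_{\lceil4i^\gamma\rceil}$ and has norm at most $t_i$ on $\mathcal X_i^\perp$. All these designs are therefore admissible when $\kappa$ is large.

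**The hypotheses.** Let $0<\rho\le\min(j^\gamma r_j^2,\,j^{1/4})$ and $r^2=\rho j^{-\gamma}$. Put $x_\pm=\pm r\psi_j\in\Theta$. Under $P_{\pm,\omega}$, let $(Z,W)$ have density $f_\omega$ and

$$Y=\pm\,c\,r\,t_j\,u_\omega(W)+\sqrt{3/4}\;\xi ,$$

with $\xi$ an independent standard normal variable. The error is $\varepsilon=\sqrt{3/4}\,\xi\mp r\{\psi_j(Z)-T\psi_j(W)\}$. It satisfies Assumption C for large $j$, since $r\to0$ and $r^4\int\psi_j^4d\mu\lesssim r^4j\to0$.

Let $\bar P_\pm$ be the average of $P_{\pm,\omega}^{\otimes n}$ over uniformly distributed signs. We claim that, for $n\gtrsim N$,

$$\mathrm{TV}(\bar P_+,\bar P_-)^2\lesssim r^2t_j^4n^2/N. \tag{4.17}$$

Write $\chi(p,p')=\int(p-p')^2/(p+p')$. This lies between $H^2$ and $2H^2$, where $H^2=\int(\sqrt p-\sqrt{p'})^2$ is subadditive over products. Call the support of $g_k$ the cell $k$, and put $G_k=N^{-1}\sum_{i\le n}g_k(W_i)^2$.

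Given the $W_i$, the observations in cell $k$ depend on $\omega$ only through $\omega_k$. Observations outside all cells have the same law under every hypothesis. Let $p_k^\pm$ be the conditional density of the $Z_i$ in cell $k$ when $\omega_k=\pm1$. Since $f_\omega\ge1/2$, we have $\chi(p_k^+,p_k^-)\lesssim t_j^2G_k$.

The law of $(Z_i,W_i)_{i\le n}$ is the same under $\bar P_+$ and $\bar P_-$. Given these variables, the signs are independent, with means $m_k=(p_k^+-p_k^-)/(p_k^++p_k^-)$. Thus

$$\mathbf E(m_k^2|W_1,\dots,W_n)=\tfrac12\chi(p_k^+,p_k^-)\lesssim t_j^2G_k .$$

Under $\bar P_\pm$, the responses in cell $k$ have conditional density

$$\tfrac12(1\pm m_k)\phi_k^++\tfrac12(1\mp m_k)\phi_k^- .$$

Here $\phi_k^\pm$ are Gaussian densities with covariance $\frac34I$ and opposite means of squared length $c^2r^2t_j^2G_k$. The $\chi$-distance between the two mixtures equals $m_k^2\,\chi(\phi_k^+,\phi_k^-)\lesssim m_k^2r^2t_j^2G_k$. Summing over cells and taking expectations,

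$$H^2(\bar P_+,\bar P_-)\lesssim r^2t_j^4\sum_{k\in\mathcal I}\mathbf EG_k^2 .$$

Finally, $\mathbf EG_k^2\le N^{-2}(n^2+n\|g_k\|_\infty^2)\lesssim n^2/N^2$. This proves (4.17).

**Comparison with the Gaussian model.** Take $n=\lceil\tau j^\gamma/t_j^2\rceil$ with $1/j\le\tau\le1$. Then $n\gtrsim N$ and $nt_j^2\asymp\tau j^\gamma$, so $\mathrm{TV}(\bar P_+,\bar P_-)\le C\tau\sqrt\rho$. In (1.1) with $\delta=\lambda/n$, the means $Kx_\pm$ are at least $2c\sqrt{\tau\rho/\lambda}$ standard deviations apart. Markov kernels contract total variation. Hence, with $\Phi$ the normal distribution function,

$$2\,\mathfrak d_n(K,\lambda/n)\ \ge\ 2\Phi\big(c\sqrt{\tau\rho/\lambda}\big)-1-C\tau\sqrt\rho .$$

In case (i), we can keep $\rho$ fixed along a sequence $j\to\infty$. The right side is then a positive constant for a small fixed $\tau$. In case (ii), we let $\rho\to\infty$ along a sequence and take $\tau=\rho^{-2/3}$. The right side then tends to one. $\square$

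### 4.5. Proof of Corollary 2

Use periodized compactly supported wavelets of regularity greater than $\max(s,\alpha)$. In dimension $p$, the squared $H^u$ norm is equivalent to $\sum_jj^{2u/p}h_j^2$ for $|u|\le\max(s,\alpha)$, and likewise in dimension $q$. Thus (2.2) gives A.2 and A.3, for a suitable constant, with $t_j=j^{-\alpha/p}$ and $\gamma=q/p$. Assumption B holds with $r_j\asymp(1+j)^{-s/p}$, and $\Theta$ contains an ellipsoid with semi-axes of the same order. Hence $j^\gamma r_j^2\asymp j^{(q-2s)/p}$.

Theorem 2.1 shows that (a) implies (b). Adding noise shows that (b) implies (c).

The designs of Section 4.4 satisfy (2.2). Indeed, the first relation follows from the formula for $\|Th\|$. For the second, the images of the blocks $I_l\setminus\{j\}$ and of $\psi_j$ involve disjoint sets of wavelets. Their indices are $O(2^l)$ and $O(j^\gamma)$ respectively, and both $2^{l\alpha/q}t_{2^l}$ and $j^{\gamma\alpha/q}t_j$ are bounded. Theorem 2.3(i) therefore shows that (c) fails when $s\le q/2$. $\square$

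### 4.6. Proof of Theorem 3.1

Step 1 of Section 4.1 holds for every large dimension. So there is $C_1\ge1$ with $t_j/C_1\le s_{\min}(\Gamma_j)\le C_1t_j$ for all $j\ge k_n$. Define

$$J_-=\max\{j:nt_j^2\ge4C_1^2\Lambda_j\},\qquad J_+=\min\{j:nt_j^2<\Lambda_j/(4C_1^2)\}.$$

Since $\Lambda_{j+1}\lesssim\Lambda_j$, every $J$ with $J_-\le J<J_+$ is balanced, with a fixed constant. The lower bound on $t_j$ gives $J_-\gtrsim(\log n)^{c}$ for some $c>0$. Thus $J_-\ge k_n$ and $\ell_{J_-}\gtrsim k_n$. By (1.3), $J_+\lesssim\sqrt n$.

Apply Bernstein's inequality with failure probability $j^{-2}$ for each $j$. With probability $1-O(1/k_n)$, for all $k_n\le j\le J_+$,

$$n\|\hat\Gamma_j-\Gamma_j\|^2\le CN_j\ell_jk_n\le\tfrac14\Lambda_{\max(j,J_-)} .$$

On this event, for $k_n\le j\le J_-$,

$$\sqrt n\,s_{\min}(\hat\Gamma_j)\ge2\sqrt{\Lambda_{J_-}}-\tfrac12\sqrt{\Lambda_{J_-}}\ge\sqrt{\Lambda_j},$$

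whereas $\sqrt n\,s_{\min}(\hat\Gamma_{J_+})<\sqrt{\Lambda_{J_+}}$. Hence $J_-\le\hat J<J_+$.

Condition on the observations used for the selection, and apply Section 4.1 to the remaining $n'=n(1-o(1))$ observations. That construction uses only $J$, $\gamma$ and the bases, and its bounds are uniform over balanced $J$. Multiplying $\hat K$ and $\hat Y$ by $\sqrt{n'/n}$ restores the noise level $1/n$. $\square$

### 4.7. Proof of Lemma 1

We begin with a smoothed central limit theorem. Bounds with a comparable dependence on the dimension follow from [2] and [13]. We give a direct proof of the version needed here.

Let $\xi$ be standard normal. Let $u$ be an independent centered vector with covariance $\Sigma_u$, and let $v\sim\mathcal N(0,\Sigma_u)$ be independent of $\xi$. We claim that

$$\mathrm{TV}(u+\xi,\,v+\xi)\lesssim\sqrt{\|\Sigma_u\|\,\mathbf E|u|^4}+\mathbf E|u|^4. \tag{4.18}$$

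Put

$$w_u(z)=e^{\langle u,z\rangle-|u|^2/2}-1-\langle u,z\rangle-\tfrac12\big(\langle u,z\rangle^2-|u|^2\big).$$

The first two moments of $u$ and $v$ agree. The densities of $u+\xi$ and $v+\xi$ with respect to the law of $\xi$ therefore differ by $\mathbf Ew_u-\mathbf Ew_v$. Norms of functions below refer to that law.

If $|u|>1$, then $\|w_u\|_{L^1}\le4|u|^4$. For the remaining part, the Hermite expansion gives $\langle w_u,w_{u'}\rangle_{L^2}=\sum_{k\ge3}\langle u,u'\rangle^k/k!$. With $u'$ an independent copy of $u$,

$$\big\|\mathbf E[w_u1_{|u|\le1}]\big\|_{L^2}^2\le\mathbf E|\langle u,u'\rangle|^3\le\tfrac12\mathbf E\big[\langle u,u'\rangle^2(|u|^2+|u'|^2)\big]\le\|\Sigma_u\|\,\mathbf E|u|^4 .$$

The same bounds hold for $v$, and $\mathbf E|v|^4\le3\mathbf E|u|^4$. This proves (4.18).

Now put $\Sigma=\mathrm{Cov}(V)$, $\mu_4=\mathbf E|V-\mathbf EV|^4$ and $e=\tau/8$. We may assume that $(1+\mu_4)/(m\tau^3)$ is smaller than a fixed constant, since otherwise the lemma is trivial.

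Use $\lceil em\rceil$ disjoint pairs of observations to compute the mean $\hat\Sigma$ of $\frac12(V-V')(V-V')^\top$. Then $\mathbf E\|\hat\Sigma-\Sigma\|_{HS}^2\lesssim\mu_4/(\tau m)$. Let $\bar V$ be the mean of the remaining $m'\ge(1-3e)m$ observations, and form

$$\bar V+(m')^{-1/2}\big(\sqrt e\,\xi+\xi'\big),\qquad\xi'\sim\mathcal N\big(0,(I-\hat\Sigma)_+\big),$$

where the subscript denotes the positive part.

Apply (4.18) with $u=(V-\mathbf EV)/\sqrt{em'}$ to replace the $m'$ summands by Gaussian ones, one at a time. Convolution contracts total variation, so the total cost is at most

$$C\Big(\tau^{-3/2}\sqrt{\mu_4/m}+\tau^{-2}\mu_4/m\Big)\lesssim\tau^{-3/2}\sqrt{\mu_4/m}.$$

After the replacement, and given $\hat\Sigma$, the vector is Gaussian with mean $\mathbf EV$ and covariance $\{\Sigma+eI+(I-\hat\Sigma)_+\}/m'$. The positive part is a Hilbert–Schmidt contraction and $I-\Sigma\succeq0$. The matrix in braces is therefore within $\|\hat\Sigma-\Sigma\|_{HS}$ of $(1+e)I$. Replacing it by $(1+e)I$ costs $O(\sqrt{\mu_4/(\tau m)})$ on average. Finally, $(1+e)/m'\le(1+\tau)/m$, and we add noise to reach the stated variance. $\square$
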